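# Attainable Information Dynamics of Diffusion Models for Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng (2026) describes how the information in a linear measurement enters reverse diffusion and computes the resulting curve for Gaussian priors. We ask which curves other priors can produce. For every prior with finite second moment, the aligned Gaussian formula is exact once its eigenvalues are replaced by nonincreasing functions of the signal-to-noise ratio (SNR). This gives a sharp lower bound on the likelihood-force energy in each measured direction. Conversely, uniform empirical priors realize every such family of functions as the null space grows, which characterizes all limiting curves at fixed rank. When the information budget $B$ and the nullity $m$ are proportional to the dimension, the characterization holds up to a shift of $2B/m$ in log-SNR. No smaller shift suffices, whatever the singular values. It follows that an almost isotropic prior can deliver nearly all measurement information through the null space. Also, for non-Gaussian priors, no measurement design need be within a constant factor of optimal at all noise levels.

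**Keywords:** diffusion models, linear inverse problems, measurement assimilation, single-crossing property, empirical priors

## 1 Introduction

A diffusion posterior sampler does not absorb its measurement at once. For a signal $X$, a measurement $R=AX+\varepsilon$, and a noisy state $X_t$, the information $\mathrm I(R;X_t)$ grows along the reverse trajectory from zero to the budget $\mathrm I(X;R)$. Meng (2026) identifies its growth rate with the energy of the smoothed likelihood force
$$g_t(x,r)=\nabla_x\log p(r\mid X_t=x).$$
For general priors, that paper bounds this energy from above. For Gaussian priors, it computes the whole curve and shows that one measurement design is best at every noise level. How much of the Gaussian picture is imposed by the linear measurement, and how much can a different prior change?

The difficulty is that the curve compares two observations of different shapes. The noisy state sees all directions equally, whereas the measurement sees only the row space of $A$. A prior can couple the row and null spaces arbitrarily, so the problem does not split into scalar channels.

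Our starting point is that this coupling has a one-sided effect. Each measured direction behaves like a Gaussian coordinate whose variance can fall during denoising but cannot rise. The null space can produce any prescribed fall, with a precision in time set by the number of null directions per nat of information.

The paper makes three contributions.

1. We represent the assimilation curve of every prior by a nonincreasing *running spectrum*. The Gaussian force formula becomes a lower bound for all priors (Theorem 4.1).
2. We realize every running spectrum by a uniform empirical prior, with explicit errors (Theorem 5.1). At fixed rank this determines all limiting curves (Corollary 5.2).
3. We show that the worst-case time resolution of this description is exactly $2B/m$ when the budget is proportional to the dimension (Theorem 5.4).

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 gives the representation, Section 5 its converse, and Section 6 the consequences for guidance and design. Section 7 concludes, and Appendix A contains the proofs.

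## 2 Background and Problem Setting

*Noising and measurement.* Throughout, $X\in\mathbb R^d$ has finite second moment and logarithms are natural. The noisy state is $X_t=a_tX+\sqrt{\Delta_t}Z$, with $a_t=e^{-t}$, $\Delta_t=1-a_t^2$, and $Z$ standard Gaussian. It is equivalent to
$$Y_\gamma=\sqrt\gamma X+Z\qquad\text{at}\qquad \gamma=\gamma_t=a_t^2/\Delta_t .$$
The measurement noise is $\varepsilon\sim\mathcal N(0,\Gamma)$ with $\Gamma\succ0$, and $X,Z,\varepsilon$ are independent.

*Precision coordinates.* Let $\kappa_1,\dots,\kappa_k$ be the nonzero eigenvalues of $A^\top\Gamma^{-1}A$, where $k\ge1$, and let $m=d-k$ be the nullity. Write $X^i$ for the coordinates of $X$ in a corresponding orthonormal eigenbasis. Set $\kappa=(\kappa_1,\dots,\kappa_k,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. For $w\in[0,\infty)^d$, define
$$V_w=(\sqrt{w_i}X^i+Z_i)_{i\le d},\qquad e_i(w)=\mathbb E\big(X^i-\mathbb E[X^i\mid V_w]\big)^2 .$$
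Thus $e_i$ is a minimum mean-square error (MMSE). By sufficiency, $R$ is equivalent to $V_\kappa$. Two observations $V_w,V_{w'}$ with independent noises are together equivalent to $V_{w+w'}$.

*Assimilated and remaining information.* Put
$$\mathcal M_\gamma=\mathrm I(R;Y_\gamma),\qquad \mathcal U(\gamma)=\mathrm I(X;R\mid Y_\gamma).$$
Then $\mathcal U(0)$ is the budget and $\mathcal M_\gamma=\mathcal U(0)-\mathcal U(\gamma)$.

We use the I-MMSE identity of Guo et al. (2005). For a square-integrable vector $S$ independent of $Z$, it states that
$$\frac{\mathrm d}{\mathrm du}\mathrm I(S;\sqrt uS+Z)=\frac12\mathbb E\big\|S-\mathbb E[S\mid\sqrt uS+Z]\big\|^2 .$$
Applied conditionally on $Y_\gamma$ to $S=(\sqrt{\kappa_i}X^i)_{i\le k}$, it gives
$$\mathcal U(\gamma)=\sum_{i\le k}\mathcal U_i(\gamma),\qquad \mathcal U_i(\gamma):=\frac{\kappa_i}2\int_0^1e_i(\gamma\mathbf 1+u\kappa)\,\mathrm du. \tag{1}$$
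With $G_i(\gamma)=e_i(\gamma\mathbf 1)-e_i(\gamma\mathbf 1+\kappa)\ge0$, Lemma 4.1 and Proposition 4.11 of Meng (2026) give
$$\mathbb E|g_{t,i}(X_t,R)|^2=\frac{a_t^2}{\Delta_t^2}G_i(\gamma_t),\qquad \frac{\mathrm d\mathcal M_\gamma}{\mathrm d\gamma}=\frac12\sum_{i\le d}G_i(\gamma). \tag{2}$$

*The Gaussian reference.* If the coordinates $X^i$ are independent Gaussians with variances $\lambda_i$, then $\mathcal U_i(\gamma)=\Phi_i(\gamma,\lambda_i)$, where
$$\Phi_i(\gamma,\lambda_i)=\frac12\log\frac{1+(\gamma+\kappa_i)\lambda_i}{1+\gamma\lambda_i}.$$
This function is nonincreasing in $\gamma$ and strictly increasing in $\lambda_i$. A subscript $J\subseteq\{1,\dots,k\}$ denotes a sum over $i\in J$, and no subscript denotes the full sum.

## 3 Related Work

*Information along diffusion paths.* Biroli et al. (2024) analyze speciation and the collapse of empirical priors. Handke et al. (2026) and Pan et al. (2026) track class and feature information across noise levels. Klartag and Ordentlich (2024) and Wibisono (2025) constrain the evolution of divergences under Gaussian smoothing using log-concavity or functional inequalities. The closest work is Meng (2026). We study its assimilation curve over all priors, with no shape assumption.

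*Single crossing and entropy power.* The single-crossing property of the MMSE is due to Guo et al. (2011), and Lemma A.1 is a form of it. Bustin et al. (2012) extend the property to the diagonal entries of the MMSE matrix. They use path integrals such as (1) to compare arbitrary inputs with independent Gaussian inputs along one increasing path of channels. Theorem 4.1 instead compares the parallel segments $\gamma\mathbf 1+[0,1]\kappa$ for different $\gamma$, which need not lie on one such path.

When all nonzero $\kappa_i$ are equal, the necessary condition (5) below can also be extracted from the concavity of entropy power (Costa, 1985); see also Courtade and Jiao (2014). In that case our contribution is the converse.

*Hierarchical codes and secrecy.* Merhav et al. (2010) and Bustin and Shamai (2013) compute the MMSE transitions of tree and superposition codes, and Bustin et al. (2015) treat wiretap codes. Dytso et al. (2016) study the width of MMSE transitions at finite length.

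Our priors are random tree codes. Their analysis uses soft covering (Wyner, 1975) and the Jensen arguments of Hou and Kramer (2013) and Yassaee et al. (2013). The rate of half a nat per dimension per unit of log-SNR is familiar from the Gaussian wiretap channel (Leung-Yan-Cheong and Hellman, 1978). What is new here is the realization of an entire prescribed curve for a given operator, together with a matching lower bound.

*Null-space guidance.* Aghapour et al. (2026) bound the error of using an unconditional tangent score by a conditional mutual information. Xu et al. (2026) give a null-space mixture on which plug-in guidance misallocates posterior mass. Corollary 6.1 concerns every row-space field and priors with nearly identity covariance.

## 4 The Running Spectrum of an Arbitrary Prior

A **running spectrum** is a family $\lambda=(\lambda_1,\dots,\lambda_k)$ of nonincreasing, right-continuous functions from $[0,\infty)$ to $[0,\infty)$. Its budget is $\Phi(0,\lambda(0))$.

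**Theorem 4.1 (Running-spectrum representation).** *For every prior and operator there is a unique running spectrum such that*
$$\mathcal U_i(\gamma)=\Phi_i(\gamma,\lambda_i(\gamma))\qquad(i\le k,\ \gamma\ge0). \tag{3}$$
*It satisfies $\lambda_i(0)\le\operatorname{Var}X^i$. For $t>0$, with $\gamma=\gamma_t$ and $\lambda_i=\lambda_i(\gamma)$,*
$$\mathbb E|g_{t,i}|^2\ \ge\ \frac{a_t^2}{\Delta_t^2}\,\frac{\kappa_i\lambda_i^2}{(1+\gamma\lambda_i)(1+(\gamma+\kappa_i)\lambda_i)}=\frac{4a_t^2}{\Delta_t^2\kappa_i}\sinh^2\mathcal U_i(\gamma). \tag{4}$$

The content of (3) is the monotonicity of $\lambda_i$. The middle expression in (4) is the aligned Gaussian energy of Meng (2026, Theorem 5.8), so the bound is sharp.

Summing (4) and applying Cauchy–Schwarz gives
$$\mathbb E\|g_t\|^2\ge\frac{4a_t^2}{\Delta_t^2}\,\frac{\mathcal U(\gamma_t)^2}{\sum_i\kappa_i}.$$
Hence the high-noise order $a_t^2$ in Meng (2026, Corollary 4.8) has a matching lower bound whose constant depends on the prior only through its budget.

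**Corollary 4.2 (Aligned Gaussian priors are slowest).** *Every prior assimilates, at every SNR, at least as much as the aligned Gaussian prior with variances $\lambda_i(0)$, which has the same budget. If $\kappa_1=\dots=\kappa_k$, then, with $\coth0=\infty$,*
$$\gamma\longmapsto\frac{\kappa_1}2\coth\frac{\mathcal U(\gamma)}k-\gamma\quad\text{is nondecreasing.} \tag{5}$$

## 5 Realization by Empirical Priors

### 5.1 Prescribing the Running Spectrum

Given a running spectrum $\lambda$, define the target curves $\mathcal U_i^\star(\gamma)=\Phi_i(\gamma,\lambda_i(\gamma))$.

**Theorem 5.1 (Realization).** *Let $\lambda$ be a running spectrum with budget $B$. Fix an integer $1\le N<m$, an accuracy $\delta\in(0,1)$, and a null-space variance $\tau\in(0,\infty]$. Set*
$$\Lambda=4\sqrt d\,\log\frac{40N^2d}{\delta},\qquad \eta=\frac{2B+6N\Lambda}{m-N},\qquad T(\gamma)=e^\eta\gamma+\frac{e^\eta-1}{\tau}.$$
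*There is a uniform prior on finitely many points such that, for all $\gamma\ge0$ and $J\subseteq\{1,\dots,k\}$,*
$$\mathcal U_J^\star(T(\gamma))-\frac BN-\delta\ \le\ \mathcal U_J(\gamma)\ \le\ \mathcal U_J^\star(\gamma)+\frac BN+\delta. \tag{6}$$
*If $\tau<\infty$, its covariance lies between $(1-\delta)\Sigma_0$ and $(1+\delta)\Sigma_0$, where $\Sigma_0=\operatorname{diag}(\lambda(T(0)),\tau\,\mathrm{Id}_m)$.*

The support points are the leaves of a random tree. Each level carries part of the variance of the measured coordinates and owns a block of null coordinates. Until shortly before a chosen SNR, that level looks Gaussian even to an observer who holds $R$. At the chosen SNR, the noisy state alone identifies it, and its variance leaves the running spectrum.

**Corollary 5.2 (Characterization at fixed rank).** *Fix $\kappa_1,\dots,\kappa_k$ and let $d\to\infty$. A right-continuous function $\mathcal V:[0,\infty)\to[0,\infty)$ is a pointwise limit of remaining-information curves if and only if*
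$$\mathcal V(\gamma)=\Phi(\gamma,\lambda(\gamma))$$
*for some running spectrum $\lambda$. For equal $\kappa_i$, this is equivalent to (5) for $\mathcal V$.*

*For each such $\lambda$, the priors can be chosen uniform on finite sets, with $\mathcal U_i\to\mathcal U_i^\star$ pointwise for every $i$ and $\|\operatorname{Cov}X-\operatorname{diag}(\lambda(0),\mathrm{Id}_m)\|_{\rm op}\to0$.*

Theorem 4.1 is therefore the only dimension-free restriction on the curve that is stable under limits.

### 5.2 The Exact Time Resolution

Theorem 5.1 allows a log-SNR shift of about $2B/m$. The elementary bound $\mathrm d\mathcal M_\gamma/\mathrm d\gamma\le d/(2\gamma)$ forces only $2B/d$. The next result closes this gap: at the onset of assimilation, the measured coordinates contribute almost nothing.

**Proposition 5.3 (Onset bound).** *For every prior, every $0<\gamma\le\min_{i\le k}\kappa_i$, and every $\eta\ge0$,*
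$$\mathcal M_{e^\eta\gamma}-\mathcal M_\gamma\le\frac{m\eta}2+(e^\eta-1)\sqrt{\frac{k\mathcal M_\gamma}2}. \tag{7}$$

Consider any sequence of operators and budgets $B_d$ with $d\to\infty$, $m/d\to\beta\in[0,1]$, and $B_d/d\to b\in(0,\infty)$. Call $\eta\ge0$ an **achievable resolution** if, for every sequence of running spectra with budgets $B_d$, there are priors satisfying
$$\mathcal U^\star(e^\eta\gamma)-o(d)\le\mathcal U(\gamma)\le\mathcal U^\star(\gamma)+o(d)\qquad\text{uniformly in }\gamma\ge0. \tag{8}$$

**Theorem 5.4 (Resolution is set by budget per null direction).** *The resolution $\eta$ is achievable if and only if $\beta\eta\ge2b$.*

The threshold does not depend on the nonzero singular values. With a budget of $c$ nats per measured coordinate, it equals $2c/15$ for $4\times$ super-resolution and $6c$ for a mask hiding one quarter of the pixels. If the nullity is $o(d)$, no finite resolution is achievable.

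## 6 Consequences for Guidance and Measurement Design

For the standard Gaussian prior, the force lies in the row space. This property is not stable within the class of priors with nearly the same covariance. Let $P_A^\perp$ be the null-space projector.

**Corollary 6.1 (Delivery through the null space).** *Fix $\kappa_1,\dots,\kappa_k$ and $\gamma_*>0$, and let $B=\frac12\sum_i\log(1+\kappa_i)$. As $d\to\infty$, there are uniform empirical priors with $\|\operatorname{Cov}X-\mathrm{Id}\|_{\rm op}\to0$, $\mathrm I(X;R)\to B$, $\mathcal M_{\gamma_*}\to B$, and*
$$\liminf_{d\to\infty}\int_0^\infty\mathbb E\|P_A^\perp g_t\|^2\,\mathrm dt\ge B-\frac{k\gamma_*}2 .$$

The same lower bound then holds for $\int\mathbb E\|g_t-h_t\|^2\mathrm dt$ whenever the guidance field $h_t$ takes values in the row space. Omitting guidance altogether costs $B+o(1)$. For small $\gamma_*$, row-space guidance therefore removes almost none of the score error.

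Meng (2026, Theorem 5.9) shows that, for Gaussian priors, one design maximizes assimilation at every SNR. This has no constant-factor extension to general priors.

**Corollary 6.2 (No design is good at all noise levels).** *Fix $k$, $\sigma_y>0$, and $\rho>0$, and let $\Gamma=\sigma_y^2\mathrm{Id}_k$. There are a dimension $d$, a finitely supported prior, and a finite set of SNRs with the following property. Every $A\in\mathbb R^{k\times d}$ with $AA^\top=\mathrm{Id}_k$ satisfies, at one of these SNRs,*
$$\mathcal M_\gamma(A)<\rho\sup_{A'A'^\top=\mathrm{Id}_k}\mathcal M_\gamma(A').$$

## 7 Conclusion

The aligned Gaussian model describes every prior once its eigenvalues may decrease during denoising. At fixed rank this description is complete in the high-dimensional limit. With a budget proportional to dimension, its worst-case time resolution is exactly twice the budget per null direction.

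In the latter regime we have not identified which individual curves are attainable below that resolution. The finite-dimensional errors in Theorem 5.1 are not claimed to be optimal. The constructed priors can have exponentially many atoms, so they mark the limits of general theorems and are not proposed as image models.

## Appendix A. Proofs

### A.1 A Linear-Estimation Lemma

**Lemma A.1.** *If $w\le w'$ coordinatewise and $h=w_i'-w_i$, then*
$$e_i(w')\le\psi_h(e_i(w)),\qquad\psi_h(x):=\frac x{1+hx}.$$
*In particular, $e_i(w)\le1/w_i$. If $w_i'-w_i=h$ for all $i\le k$, the displayed bound also holds for $\bar e=k^{-1}\sum_{i\le k}e_i$.*

*Proof.* Realize $V_{w'}$ as $V_w$ together with an observation $V'$ of precision $w'-w$ and independent noise. Let $\hat x$ be an estimate of $X^i$ from $V_w$ with mean-square error $e$. Then
$$\hat x+\frac{\sqrt h\,e}{1+he}\big(V_i'-\sqrt h\,\hat x\big)$$
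has mean-square error $\psi_h(e)$. Starting from precision zero gives the second claim. Concavity of $\psi_h$ gives the third. ∎

By (2), this also yields
$$0\le\frac{\mathrm d\mathcal M_\gamma}{\mathrm d\gamma}\le\frac12\sum_{i\le d}e_i(\gamma\mathbf 1)\le\frac d{2\gamma}. \tag{9}$$

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

Fix $i\le k$. If $X^i$ is constant, take $\lambda_i=0$. Otherwise $e_i(w)>0$ for all $w$, because each posterior has the same null sets as the prior.

Define $\theta(\gamma)>0$ by $\mathcal U_i(\gamma)=\frac12\log(1+\kappa_i/\theta(\gamma))$. For fixed $\gamma$, set
$$f(u)=e_i(\gamma\mathbf 1+u\kappa),\qquad f_G(u)=\frac1{\theta(\gamma)+u\kappa_i},\qquad 0\le u\le1 .$$
By (1), $f$ and $f_G$ have the same integral. By Lemma A.1, $1/f-1/f_G$ is nondecreasing. Therefore
$$f(0)\ge f_G(0),\qquad f(1)\le f_G(1), \tag{10}$$
and there is $u_0\in[0,1]$ with $f\ge f_G$ on $[0,u_0)$ and $f\le f_G$ on $(u_0,1]$.

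Let $h>0$ and $\omega(u)=\psi_h'(f_G(u))$. Since $\omega$ is increasing,
$$\int_0^1\omega\,(f-f_G)=\int_0^1\big(\omega-\omega(u_0)\big)(f-f_G)\le0 .$$
Lemma A.1 and concavity of $\psi_h$ now give
$$\frac2{\kappa_i}\mathcal U_i(\gamma+h)\le\int_0^1\psi_h(f)\le\int_0^1\big[\psi_h(f_G)+\omega\,(f-f_G)\big]\le\int_0^1\frac{\mathrm du}{\theta(\gamma)+h+u\kappa_i}.$$
Thus $\theta(\gamma+h)\ge\theta(\gamma)+h$. At $\gamma=0$, (10) gives $\theta(0)\ge1/\operatorname{Var}X^i$. Hence $\lambda_i(\gamma)=1/(\theta(\gamma)-\gamma)$ is positive, nonincreasing, and at most $\operatorname{Var}X^i$, and it satisfies (3).

The functions $\mathcal U_i$ are nonincreasing and their sum is continuous by (2). So each $\mathcal U_i$, and hence each $\lambda_i$, is continuous. Uniqueness follows from strict monotonicity of $\Phi_i$ in $\lambda_i$.

Finally, (10) gives
$$G_i(\gamma)=f(0)-f(1)\ge\frac{\kappa_i}{\theta(\theta+\kappa_i)}=\frac4{\kappa_i}\sinh^2\mathcal U_i(\gamma),$$
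which is (4) by (2). This proves the theorem.

The first claim of the corollary follows from $\mathcal U(\gamma)\le\Phi(\gamma,\lambda(0))$, which is an equality at $\gamma=0$. For the second, repeat the argument with $\bar e$ and $\mathcal U/k$ in place of $e_i$ and $\mathcal U_i$. In that case $\theta=\frac{\kappa_1}2(\coth(\mathcal U/k)-1)$. ∎

### A.3 Proof of Theorem 5.1

*Step 1 (discretization).* The function $\mathcal U^\star$ is nonincreasing, right-continuous, and tends to zero. Put $\gamma_0=T(0)$; in this proof, subscripts on $\gamma$ index grid points. While $\mathcal U^\star(\gamma_{j-1})>B/N$, let $\gamma_j$ be the first point at which $\mathcal U^\star\le\mathcal U^\star(\gamma_{j-1})-B/N$. This stops after at most $N-1$ steps. Append one further point.

We obtain $\gamma_0<\dots<\gamma_L$ with $1\le L\le N$. With $\gamma_{L+1}=\infty$,
$$\mathcal U_J^\star(\gamma_j)-\mathcal U_J^\star(\gamma_{j+1}-)\le B/N\qquad(0\le j\le L). \tag{11}$$
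This holds for every $J$ because it holds for the full sum and each summand is nonincreasing.

Set $\lambda^{(j)}=\lambda(\gamma_j)$ for $j<L$, and $\lambda^{(L)}=0$. For $1\le j\le L$, define
$$D_j=\Phi(\gamma_j,\lambda^{(j-1)})-\Phi(\gamma_j,\lambda^{(j)})\ge0,\qquad\gamma_j'=T^{-1}(\gamma_j)\in(0,\gamma_j).$$
Replacing $\gamma_j$ by $\gamma_{j-1}$ in the first term of $D_j$ and telescoping shows that $\sum_jD_j\le B$. Hence $\sum_j\lceil(2D_j+6\Lambda)/\eta\rceil\le m$. We can therefore partition the null coordinates into $L$ blocks of sizes
$$m_j\ge(2D_j+6\Lambda)/\eta .$$

If $\tau<\infty$, then $1+\tau\gamma_j=e^\eta(1+\tau\gamma_j')$. If $\tau=\infty$, keep $T$ and the grid fixed and use a sufficiently large finite $\tau$ from here on. In either case,
$$\log\frac{1+\tau\gamma_j}{1+\tau\gamma_j'}\ge\eta-\frac1m\qquad(1\le j\le L). \tag{12}$$

*Step 2 (the tree).* Let $\Sigma_j$ be diagonal, with entries $\lambda^{(j)}$ on the measured coordinates, $0$ on blocks $1,\dots,j$, and $\tau$ on the other blocks. Then $\Sigma_0\succeq\dots\succeq\Sigma_L=0$. Define
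$$c_j(w)=\frac12\log\frac{\det(\mathrm{Id}+\operatorname{diag}(w)\Sigma_{j-1})}{\det(\mathrm{Id}+\operatorname{diag}(w)\Sigma_j)} .$$
This is a sum of nonnegative, nondecreasing functions of the individual $w_i$. Also, $c_j(\gamma_j\mathbf 1+\kappa)=c_j(\gamma_j\mathbf 1)+D_j$.

When $\gamma_j$ is lowered to $\gamma_j'$, (12) shows that the contribution of block $j$ falls by at least $D_j+3\Lambda-\frac12$. Therefore
$$c_j(\gamma_j'\mathbf 1+\kappa)\le c_j(\gamma_j\mathbf 1)-3\Lambda+\tfrac12 .$$
Since $\Lambda>2$, there are integers $n_j$ with
$$c_j(\gamma_j'\mathbf 1+\kappa)+\Lambda\le\log n_j\le c_j(\gamma_j\mathbf 1)-\Lambda. \tag{13}$$

Take a rooted tree of depth $L$ in which each node at depth $j-1$ has $n_j$ children. Give each node at depth $j\ge1$ an independent $\mathcal N(0,\Sigma_{j-1}-\Sigma_j)$ increment. Let $x(\nu)$ be the sum of the increments on the path to the node $\nu$.

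Choose a uniform leaf $Q$, let $Q_j$ be its ancestor at depth $j$, and set $x_j=x(Q_j)$ and $X=x_L$. For a fixed tree this defines a uniform prior, whose support points are almost surely distinct.

*Step 3 (a likelihood-ratio estimate).* Fix $w$, and write $V=V_w$ and $W=\operatorname{diag}(w)^{1/2}$. Let $\varphi_j(\cdot\mid x)$ be the density of $\mathcal N(Wx,\mathrm{Id}+W\Sigma_jW)$, and put $\ell_j=\log\varphi_j(V\mid x_j)$.

Under the joint law of tree, leaf, and noise, $V-Wx_j\sim\mathcal N(0,\mathrm{Id}+W\Sigma_jW)$. Thus, for $j<l$,
$$\ell_l-\ell_j=\sum_{j<h\le l}c_h(w)+\tfrac12(\chi_j-\chi_l), \tag{14}$$
where each $\chi_j$ is chi-squared with $d$ degrees of freedom. Independence is not needed.

Take $a=1/(4\sqrt d)$. The inequality $\log(1+y)\le y^a/a$ and Cauchy–Schwarz give, for any $j,l$,
$$\mathbb E\log\big(1+e^{-\Lambda+(\chi_j-\chi_l)/2}\big)\le\frac{e^{-a\Lambda}}a(1-4a^2)^{-d/4}\le5\sqrt d\,e^{-a\Lambda}\le\frac\delta{8N^2}. \tag{15}$$

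We will also condition on $Q$, the increments along its path, and the noise. These determine $V$. Suppose the last common ancestor of $Q$ and a depth-$j$ node $\nu$ has depth $l$. Conditionally, $x(\nu)\sim\mathcal N(x_l,\Sigma_l-\Sigma_j)$, so
$$\text{the conditional mean of }\varphi_j(V\mid x(\nu))\text{ is }e^{\ell_l}. \tag{16}$$

*Step 4 (revealed levels).* For $1\le j\le L$ and a fixed tree, let $H_j=H(Q_j\mid V_w)$ at $w=\gamma_j\mathbf 1$. Conditional entropy is at most the cross-entropy of any guessing rule. Use the rule that assigns to a depth-$j$ node $\nu$ a probability proportional to $\varphi_j(V\mid x(\nu))$. Jensen's inequality and (16) give
$$\mathbb EH_j\le\mathbb E\log\Big(1+\sum_{l<j}n_{l+1}\cdots n_j\,e^{\ell_l-\ell_j}\Big).$$
For $h\le j$, (13) gives $\log n_h\le c_h(w)-\Lambda$. By (14), the $l$th summand is at most $e^{-\Lambda+(\chi_j-\chi_l)/2}$. Subadditivity of $y\mapsto\log(1+y)$ and (15) yield $\mathbb EH_j\le\delta/(8N)$.

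*Step 5 (hidden levels).* For $0\le j<L$ and a fixed tree, define the conditional relative entropy
$$K_j(w)=\mathbb E\Big[\log\frac{p(V_w\mid Q_j)}{\varphi_j(V_w\mid x_j)}\ \Big|\ \text{tree}\Big]\ge0 .$$
The numerator is the average of $\varphi_L(V_w\mid x(\nu))$ over the leaves below $Q_j$. Jensen's inequality and (16) give
$$\mathbb EK_j(w)\le\mathbb E\log\Big(1+\sum_{l>j}\frac{e^{\ell_l-\ell_j}}{n_{j+1}\cdots n_l}\Big).$$
At $w=\gamma_{j+1}'\mathbf 1+\kappa$, (13) gives $\log n_h\ge c_h(w)+\Lambda$ for all $h>j$. As in Step 4, $\mathbb EK_j(w)\le\delta/(8N)$.

*Step 6 (fixing a tree).* The $2L$ nonnegative quantities from Steps 4 and 5 have total expectation at most $\delta/4$. With probability at least $1/2$, they all satisfy
$$H_j\le\delta/2,\qquad K_j(\gamma_{j+1}'\mathbf 1+\kappa)\le\delta/2 . \tag{17}$$

Let $\widehat\Sigma_j$ be the average of $(X-x_j)(X-x_j)^\top$ over leaves. Whiten it by $\Sigma_j$ on the range of $\Sigma_j$. The result is an average of $n_1$ independent matrices, one for each first-level subtree. Each has mean $\mathrm{Id}$ and, by Jensen's inequality, mean-square Frobenius deviation at most $d(d+1)$. In the same way, the mean of the prior, whitened by $\Sigma_0$, has expected squared norm at most $d/n_1$.

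Put $\delta'=\delta/(4d)$. By Markov's inequality, outside an event of probability at most $3Nd^2/(\delta'^2n_1)$, that squared norm is at most $\delta'$ and
$$(1-\delta')\Sigma_j\preceq\widehat\Sigma_j\preceq(1+\delta')\Sigma_j\qquad(0\le j\le L). \tag{18}$$
Since $n_1\ge e^\Lambda\ge(40N^2d/\delta)^4$, this probability is below $1/2$. Fix a tree with all these properties. The covariance claim follows from (18) at $j=0$ and the bound on the mean.

*Step 7 (comparison with the target).* Define $\mathcal U_i^{(j)}$ as in (1), with $Q_j$ also given to the estimator. Then $\mathcal U_i^{(j)}\le\mathcal U_i$, and
$$\sum_i\big(\mathcal U_i-\mathcal U_i^{(j)}\big)(\gamma)=\mathrm I(Q_j;R\mid Y_\gamma)\le H(Q_j\mid Y_\gamma). \tag{19}$$
Apply the linear correction of Lemma A.1 to the initial estimate $x_j$. By (18),
$$\mathcal U_i^{(j)}(\gamma)\le\Phi_i\big(\gamma,(1+\delta')\lambda_i^{(j)}\big)\le\Phi_i(\gamma,\lambda_i^{(j)})+\delta'/2. \tag{20}$$

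For $\gamma\le\gamma_0$, the upper bound in (6) follows from (20) with $j=0$, since $\lambda^{(0)}\le\lambda(\gamma)$. Equations (17), (19), and (20) give
$$\mathcal U_J(\gamma_j)\le\mathcal U_J^\star(\gamma_j)+\delta\qquad(0\le j\le L).$$
Monotonicity of $\mathcal U_J$ and (11) then give the upper bound on each $[\gamma_j,\gamma_{j+1})$.

For the lower bound, expand the Gaussian cross-entropy in the definition of $K_j$:
$$\mathrm I(X;V_w\mid Q_j)=\tfrac12\log\det(\mathrm{Id}+W\Sigma_jW)+\tfrac12\operatorname{Tr}\big[(\mathrm{Id}+W\Sigma_jW)^{-1}W(\widehat\Sigma_j-\Sigma_j)W\big]-K_j(w).$$
By (18), the middle term has absolute value at most $d\delta'/2$. Subtract this identity at $w=\gamma_{j+1}'\mathbf 1$ from the same identity at $w=\gamma_{j+1}'\mathbf 1+\kappa$. Using (17) and $K_j\ge0$, we get
$$\mathcal U^{(j)}(\gamma_{j+1}')\ge\Phi(\gamma_{j+1}',\lambda^{(j)})-d\delta'-\delta/2 .$$
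Remove the coordinates outside $J$ using (20). For $0\le j<L$, this gives
$$\mathcal U_J(\gamma_{j+1}')\ge\Phi_J(\gamma_{j+1}',\lambda^{(j)})-\delta\ge\mathcal U_J^\star(\gamma_{j+1}-)-\delta .$$

If $T(\gamma)\in[\gamma_j,\gamma_{j+1})$ with $j<L$, then $\gamma<\gamma_{j+1}'$. Monotonicity and (11) give the lower bound in (6). If $T(\gamma)\ge\gamma_L$, that lower bound is negative by (11), so it holds trivially. ∎

### A.4 Proof of Corollary 5.2

For sufficiency, apply Theorem 5.1 with $N=\lceil d^{1/4}\rceil$, $\delta=1/d$, and $\tau=1$. Then $\eta=O(d^{-1/4}\log d)$, so $T(\gamma)\to\gamma$ from above. Right-continuity and (6) give the convergence of every $\mathcal U_i$. The covariance claim follows from $\lambda(T(0))\to\lambda(0)$.

For necessity, take the running spectra supplied by Theorem 4.1. Their initial values are bounded because their budgets converge. By Helly's selection theorem, a subsequence converges pointwise to a nonincreasing family $\tilde\lambda$, and $\mathcal V(\gamma)=\Phi(\gamma,\tilde\lambda(\gamma))$. Since $\mathcal V$ is right-continuous, we may replace $\tilde\lambda$ by its right limits.

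For equal $\kappa_i$, condition (5) passes to pointwise limits. Conversely, if $\mathcal V$ satisfies (5), then
$$\frac1{\lambda_i(\gamma)}=\frac{\kappa_1}2\Big(\coth\frac{\mathcal V(\gamma)}k-1\Big)-\gamma$$
defines a running spectrum with curve $\mathcal V$. ∎

### A.5 Proof of Proposition 5.3

Let $\pi$ be the indicator vector of the measured coordinates, and put $f(s)=\bar e(s\pi)$ and $x=\gamma f(\gamma)$. We claim that
$$kx^2/2\le\mathcal M_\gamma. \tag{21}$$
This is trivial if $f\equiv0$. Otherwise Lemma A.1 shows that $1/f(s)-s$ is positive and nondecreasing. Thus $x<1$. Moreover, $f(s)\ge(\gamma/x-\gamma+s)^{-1}$ for $s\le\gamma$, and the reverse inequality holds for $s\ge\gamma$.

Since $\gamma\le\min_i\kappa_i$, both $R$ and $Y_\gamma$ can be degraded to copies of $V_{\gamma\pi}$ that are independent given $X$. Data processing and I-MMSE give
$$\mathcal M_\gamma\ge2\,\mathrm I(X;V_{\gamma\pi})-\mathrm I(X;V_{2\gamma\pi})=\frac k2\Big(\int_0^\gamma f-\int_\gamma^{2\gamma}f\Big)\ge\frac k2\big(-\log(1-x)-\log(1+x)\big).$$
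This proves (21).

For $s\ge\gamma$, Lemma A.1 gives $\sum_{i\le d}e_i(s\mathbf 1)\le kx/\gamma+m/s$. Integrating (9) over $[\gamma,e^\eta\gamma]$ bounds the left side of (7) by $\frac12kx(e^\eta-1)+\frac12m\eta$. Now apply (21). ∎

### A.6 Proof of Theorem 5.4

Suppose $\beta\eta\ge2b$, so that $\beta>0$. Apply Theorem 5.1 with $N=\lceil d^{1/4}\rceil$, $\delta=1/d$, and $\tau=\infty$. Its additive error is $o(d)$, and its shift $\eta_d$ tends to $2b/\beta\le\eta$. If $\eta_d\le\eta$, then (8) follows directly. Otherwise (9) gives
$$\mathcal U(\gamma)\ge\mathcal U(e^{\eta-\eta_d}\gamma)-\tfrac d2(\eta_d-\eta)\ge\mathcal U^\star(e^\eta\gamma)-o(d).$$

Conversely, suppose $\eta$ is achievable. In each dimension take
$$\lambda_i(\gamma)=\kappa_i^{-1}\big(e^{2B_d/k}-1\big)\quad\text{for }\gamma<\gamma_*,\qquad\lambda_i(\gamma)=0\quad\text{for }\gamma\ge\gamma_* .$$
Choose $0<\gamma_*\le\min_i\kappa_i$ so small that $\mathcal U^\star(\gamma_*-)\ge B_d-1$, and put $\gamma=e^{-\eta}\gamma_*$. By (8) and continuity of $\mathcal U$,
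$$\mathcal U(0)\le B_d+o(d),\qquad\mathcal U(\gamma)\ge B_d-o(d),\qquad\mathcal U(\gamma_*)=o(d).$$
Thus $\mathcal M_\gamma=o(d)$ and $\mathcal M_{e^\eta\gamma}-\mathcal M_\gamma\ge B_d-o(d)$. Proposition 5.3 gives $B_d\le m\eta/2+o(d)$, so $2b\le\beta\eta$. ∎

### A.7 Proof of Corollary 6.1

Apply Corollary 5.2 with $\lambda_i=1$ on $[0,\gamma_*)$ and $\lambda_i=0$ afterwards. This gives the covariance claim, $\mathcal U(0)\to B$, and $\mathcal U(\gamma_*)\to0$. Since $\mathrm d\gamma_t/\mathrm dt=-2a_t^2/\Delta_t^2$, equation (2) yields
$$\int_0^\infty\mathbb E\|P_A^\perp g_t\|^2\mathrm dt\ge\frac12\int_0^{\gamma_*}\sum_{i>k}G_i(\gamma)\,\mathrm d\gamma\ge\mathcal M_{\gamma_*}-\frac{\gamma_*}2\sum_{i\le k}\operatorname{Var}X^i .$$
The right side tends to $B-k\gamma_*/2$. ∎

### A.8 Proof of Corollary 6.2

Put $s=\sigma_y^{-2}$, choose an integer $n>\max\{k,4(2k+1)/\rho\}$, and set $v_j=s^{-1}n^{j-n}$ for $1\le j\le n$. We choose SNRs $u_j$ and independent blocks $X_{[j]}$ in the order $j=n,\dots,1$.

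Given the blocks with $l>j$, take $u_j>0$ such that
$$\frac{u_j}2\sum_{l>j}\operatorname{Tr}\operatorname{Cov}X_{[l]}\le\frac{sv_j}n .$$
Apply Theorem 5.1 with rank one, $\kappa_1=s$, $\tau=v_j$, and a spectrum equal to $v_j$ before $u_j$ and zero afterwards. Choose $N$ and $\delta$ as in A.4. As the block dimension grows, the information assimilated at $u_j$ tends to $\frac12\log(1+sv_j)$, which exceeds $sv_j/4$ because $sv_j\le1$.

We can therefore choose $X_{[j]}$ with covariance at most $2v_j\mathrm{Id}$, such that measuring its first coordinate gives $\mathcal M_{u_j}\ge sv_j/4$. Let $X$ be the concatenation of the blocks. Adding rows cannot reduce information, so the optimal rank-$k$ value at $u_j$ is at least $sv_j/4$.

Write an admissible design in blocks as $A=(A_1,\dots,A_n)$. Since $\sum_l\|A_l\|_F^2=k$, some $j$ has $\|A_j\|_F^2\le k/n$. Let $Y$ be the noisy state at SNR $u_j$. Independence of the blocks, the chain rule, and data processing give
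$$\mathrm I(R;Y)\le\mathrm I(X_{[>j]};Y_{[>j]})+\mathrm I(X_{[\le j]};R\mid X_{[>j]}).$$
Apply $\mathrm I(S;S+Z)\le\frac12\operatorname{Tr}\operatorname{Cov}S$, a consequence of I-MMSE, to both terms:
$$\mathcal M_{u_j}(A)\le\frac{sv_j}n+s\sum_{l\le j}v_l\|A_l\|_F^2\le\frac{(2k+1)sv_j}n<\rho\,\frac{sv_j}4 .\qquad∎$$
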